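# Kth Order Time Derivatives of Inverse Dynamics in Sampled Form: Upper and Lower Bounds for Serial Revolute Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order time derivatives of the inverse dynamics are computed either exactly, by dedicated recursive or closed forms, or approximately, by finite differences. This paper shows that finite differences can be made exact, and determines the price. Consider formulas that give the $k$th derivative of the joint torques as a weighted sum of ordinary inverse dynamics calls, with the same states and weights for all serial chains with $n$ revolute joints. If no joint is at rest, $4\lceil k/2\rceil n+2k+1$ calls suffice in exact arithmetic. For almost every motion, any such formula needs $4\lceil k/2\rceil n-O(k^2\log 2k)$ calls. For these motions the construction is optimal up to an additive constant at fixed order, and asymptotically optimal whenever $k=o(n)$. The required number of calls remains proportional to $n$ if each call also returns all derivatives up to order $k-2$.

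## I. INTRODUCTION

Smooth motion planning and the control of elastic joints require time derivatives of the equations of motion (EOM). Hand-derived algorithms cover the second order [2]. Kumar and Müller [1] obtained recursive and closed forms for every order, with the goal of making these derivatives easy to add to any dynamics library. Their approach has since been extended to floating-base trees [3], and Jacobians of higher-order quantities are treated in [4]. Partial derivatives of first and second order are also available analytically [5], [6].

All these methods need new code with access to the robot model. Numerical differentiation needs only the existing inverse dynamics routine, but it is regarded as an approximation, and in [1] it serves as a check. This paper asks how far the goal of [1] can be reached with no derivative code at all.

Exact difference formulas for trigonometric polynomials are known in quantum computing as parameter-shift rules [7]–[9]. Combined with the chain rule, they give a $k$th time derivative from $O(n^k)$ evaluations for fixed $k$. The closest mathematical work is that of Ballico and Bernardi [10] on the ranks of tensors defined by jets of curves. They obtain exact ranks for jets of order one and two. For higher orders they give an upper bound, which corresponds here to about $4(k+1)n$ complex sample points. Their idea of passing a rational curve through the jet is used below. The main contribution of the present paper is a matching lower bound at every order, valid for any placement of the samples.

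The EOM of a chain with $n$ revolute joints are written as

$$\mathbf Q=\mathrm{ID}(\mathbf q,\dot{\mathbf q},\ddot{\mathbf q}),\qquad \mathrm{ID}(\mathbf q,\mathbf v,\mathbf a)=\mathbf M(\mathbf q)\mathbf a+\mathbf C(\mathbf v,\mathbf q)\mathbf v+\mathbf Q_{\rm grav}(\mathbf q).\tag{1}$$

The derivative $\mathbf Q^{(k)}$ at $t=0$ depends on the *jet* $(\mathbf q,\dot{\mathbf q},\dots,\mathbf q^{(k+2)})$ of the motion, so $\mathbf q(t)$ may be taken to be a polynomial. A *sampled form* with $N$ calls at a given jet is an identity

$$\mathbf Q^{(k)}=\sum_{\nu=1}^N c_\nu\,\mathrm{ID}(\mathbf q_\nu,\mathbf v_\nu,\mathbf a_\nu)\tag{2}$$

that holds for every serial chain with $n$ revolute joints. The real weights and states may depend on the jet in any way, but not on the robot. Without this requirement one call would suffice, since $\mathbf M$ is invertible.

Throughout, $k\ge1$ and $\delta=\lceil k/2\rceil$. For $n\ge k+2$ and almost every jet, the least possible $N$ will be shown to satisfy

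$$4\delta n-k^2\bigl(13+2\ln\min\{k,n/k\}\bigr)\;\le\;N\;\le\;4\delta n+2k+1.\tag{3}$$

Thus, in a long chain, orders one and two cost four calls per joint, orders three and four cost eight, and so on.

Section II constructs the sampled form. Section III proves the lower bound and extends it to calls that return derivatives. Section IV gives explicit formulas and discusses their cost, and Section V lists the remaining questions.

## II. $k$TH-ORDER INVERSE DYNAMICS IN SAMPLED FORM

### A. EOM of an Open Chain

Choose the frame of body $i$ so that joint $i$ rotates about its third axis $\mathbf e$. As in [1], the body configurations are $\mathbf C_i=\mathbf C_{i-1}\mathbf B_i\exp(\mathbf X_iq_i)$, with constant $\mathbf B_i\in SE(3)$ and joint screws $\mathbf X_i$. Put $\mathbf C_{i,j}=\mathbf C_i^{-1}\mathbf C_j$. The twist of body $i$ is $\mathbf V_i=\mathbf J_i\mathbf v$, and the nonzero columns of $\mathbf J_i$ are $\mathbf J_{i,j}=\mathbf{Ad}_{\mathbf C_{i,j}}\mathbf X_j$, $j\le i$. With constant body inertia matrices $\mathbf M_i$, the closed form in [1] reads

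$$\mathbf M=\sum_i\mathbf J_i^T\mathbf M_i\mathbf J_i,\qquad \mathbf C=\sum_i\Bigl(\mathbf J_i^T\mathbf M_i\dot{\mathbf J}_i-(\mathbf{ad}_{\mathbf V_i}\mathbf J_i)^T\mathbf M_i\mathbf J_i\Bigr).\tag{4}$$

The gravity term is $\mathbf Q_{\rm grav}=\sum_i\mathbf J_i^T\mathbf M_i\mathbf{Ad}_{\mathbf C_i}^{-1}\dot{\mathbf V}_0$, with a constant vector $\dot{\mathbf V}_0$. The following fact is standard.

**Lemma 1.** *The entries of $\mathbf M$, $\mathbf C$ and $\mathbf Q_{\rm grav}$ are trigonometric polynomials of degree at most two in each joint angle. The matrix $\mathbf C$ is linear in $\mathbf v$.*

*Proof.* Each adjoint matrix above is a product in which a given angle occurs in at most one factor, and that factor is affine in its sine and cosine. So these matrices and the $\mathbf J_i$ have degree at most one in each angle.

The columns of $\dot{\mathbf J}_i$ and $\mathbf{ad}_{\mathbf V_i}\mathbf J_i$ are combinations, with coefficients linear in $\mathbf v$, of the brackets

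$$[\mathbf J_{i,j},\mathbf J_{i,l}]=\mathbf{Ad}_{\mathbf C_{i,l}}[\mathbf J_{l,j},\mathbf X_l],\qquad j<l\le i.$$

Since $\mathbf C_{i,l}$ and $\mathbf J_{l,j}$ involve disjoint sets of angles, these brackets also have degree at most one. Every term of the EOM contains two such factors. ∎

### B. Rational Surrogate of the Motion

Put $y_i(t)=\tan\frac12\bigl(q_i(t)-q_i(0)\bigr)$. These functions will be replaced by Padé approximants.

**Lemma 2.** *Suppose $\dot q_i(0)\ne0$ for all $i$. For almost every real polynomial $\sigma$ of degree at most $k$ with $\sigma(0)=0$, one has $\sigma'(0)\neq0$ and*

$$y_i(\sigma(\tau))=\frac{p_i(\tau)}{r_i(\tau)}+O(\tau^{k+1}),\qquad i=1,\dots,n,\tag{5}$$

*for real polynomials $p_i,r_i$ of degree at most $\delta$ with $r_i(0)=1$.*

*Proof.* Let $\eta=\eta_1\tau+\dots+\eta_k\tau^k$. Require that the coefficients of $\tau^{\delta+1},\dots,\tau^{2\delta}$ in $r\eta$ vanish, where $r(0)=1$ and $\deg r\le\delta$. This is a linear system for $r$ with matrix $(\eta_{\delta+a-b})_{a,b=1}^{\delta}$. If that matrix is invertible, then $\eta=p/r+O(\tau^{2\delta+1})$ with $\deg p\le\delta$, and $2\delta\ge k$. The determinant is a nonzero polynomial in $\eta$, since it equals one at $\eta=\tau^\delta$.

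As $\dot y_i(0)\ne0$, the map $\sigma\mapsto y_i\circ\sigma$ is a polynomial bijection on truncated series without constant term. Each of the $n$ determinants is therefore a nonzero polynomial in the coefficients of $\sigma$. ∎

Define a curve of states $\tilde{\mathbf s}(\tau)=(\tilde{\mathbf q},\tilde{\mathbf v},\tilde{\mathbf a})$ as follows. Let $\tilde{\mathbf v}$ and $\tilde{\mathbf a}$ be the degree-$k$ Taylor polynomials of $\dot{\mathbf q}(\sigma(\tau))$ and $\ddot{\mathbf q}(\sigma(\tau))$, and set

$$\tilde q_i=q_i(0)+2\arctan\frac{p_i}{r_i},\qquad \Delta=\prod_{i=1}^n(p_i^2+r_i^2)^2.\tag{6}$$

The velocity $\tilde{\mathbf v}$ need not be the derivative of $\tilde{\mathbf q}$.

The sine and cosine of $\tilde q_i$ are polynomials of degree at most $2\delta$ divided by $p_i^2+r_i^2$. By Lemma 1, the function

$$\Delta(\tau)\,\mathrm{ID}(\tilde{\mathbf s}(\tau))\tag{7}$$

is thus a polynomial of degree at most $4\delta n+2k$, whatever the robot.

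### C. Higher-Order Inverse Dynamics Algorithm

- **Input:** $\mathbf q,\dot{\mathbf q},\dots,\mathbf q^{(k+2)}$.
- **Preparation (independent of the robot):**
  - Choose $\sigma,p_i,r_i$ as in Lemma 2, and let $\tau(t)$ be the local inverse of $\sigma$.
  - Choose $N=4\delta n+2k+1$ distinct real nodes $\tau_\nu$ at which no $r_i$ vanishes. Let $L_\nu$ be their Lagrange polynomials.
  - For $0\le l\le k$, compute

$$c_{l,\nu}=\Delta(\tau_\nu)\,\frac{d^l}{dt^l}\,\frac{L_\nu(\tau(t))}{\Delta(\tau(t))}\bigg|_{t=0}.\tag{8}$$

- **Calls:** evaluate $\mathbf Q_\nu=\mathrm{ID}(\tilde{\mathbf s}(\tau_\nu))$ for $\nu=1,\dots,N$.
- **Output:** $\mathbf Q^{(l)}=\sum_\nu c_{l,\nu}\mathbf Q_\nu$ for $0\le l\le k$.

**Theorem 1.** *Every jet with nonzero joint velocities has a sampled form with at most $4\delta n+2k+1$ calls. Every jet has one with at most $4kn+2k+1$ calls. In both cases the same calls give all lower derivatives.*

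*Proof.* Lagrange interpolation of (7) gives

$$\mathrm{ID}(\tilde{\mathbf s}(\tau))=\sum_\nu\frac{\Delta(\tau_\nu)L_\nu(\tau)}{\Delta(\tau)}\,\mathbf Q_\nu .$$

By construction, $\tilde{\mathbf s}(\tau(t))=(\mathbf q,\dot{\mathbf q},\ddot{\mathbf q})(t)+O(t^{k+1})$. Differentiating $l\le k$ times at $t=0$ proves the output formula.

For an arbitrary jet, take $\sigma(\tau)=\tau$ and $r_i=1$, and let $p_i$ be the degree-$k$ Taylor polynomial of $y_i$. The same argument applies with $k$ in place of $\delta$. ∎

By Lemma 1, the weights (8) also give $\mathbf M^{(l)}$, $\mathbf C^{(l)}$ and $\mathbf Q_{\rm grav}^{(l)}$ from samples of $\mathbf M$, $\mathbf C$ and $\mathbf Q_{\rm grav}$. They therefore supply all coefficient matrices of the differentiated closed form in [1].

## III. LOWER BOUND ON THE NUMBER OF CALLS

The samples in (2) need not lie on a curve. To bound their number, we construct a linear combination of robots whose last torque vanishes at all samples but has a nonzero $k$th derivative along the motion.

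### A. Test Lagrangians

Robots are parametrized by the $\mathbf B_i$, ten inertial parameters per body, and gravity. The error of a formula (2) is analytic on the connected manifold $SE(3)^n\times\mathbb R^{10n}\times\mathbb R^3$. If it vanishes near even one design, it vanishes everywhere, including at unphysical inertias. Since the EOM are linear in the Lagrangian, the formula then holds throughout the complex span $\mathcal L$ of all these Lagrangians. This space is finite-dimensional.

Write $z_j=e^{\mathrm iq_j}$.

**Lemma 3.** *Let $n\ge3$, and let $f$ be a complex polynomial of degree at most four in each of $z_2,\dots,z_{n-1}$. Then $\mathcal L$ contains*

$$\tfrac12v_1^2\,\Phi(\mathbf q),\qquad \Phi=(z_2\cdots z_n)^{-2}f(z_2,\dots,z_{n-1}).\tag{9}$$

*Proof.* Let $H$ be the five-dimensional space of complex harmonic quadratic forms on $\mathbb R^3$. Rotations act irreducibly on $H$ by $(\pi(\mathbf R)h)(\mathbf w)=h(\mathbf R^T\mathbf w)$. Let $\mathbf E(q)$ denote the rotation about $\mathbf e$. The space $H$ has a basis $h_{-2},\dots,h_2$ with $\pi(\mathbf E(q))h_m=e^{\mathrm imq}h_m$.

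Take each $\mathbf B_i$ to be a pure rotation $\mathbf R_i$. Set gravity and all inertial parameters to zero, except for the rotational inertia of body $n$. By linearity this inertia may be complex, so $\frac12h_{-2}(\boldsymbol\omega)\in\mathcal L$, where $\boldsymbol\omega$ is the body-fixed angular velocity of body $n$. Now

$$\boldsymbol\omega=v_1\mathbf G^T\mathbf u+\boldsymbol\omega',\qquad \mathbf u=\mathbf R_2^T\mathbf e,\qquad \mathbf G=\mathbf E(q_2)\mathbf R_3\mathbf E(q_3)\cdots\mathbf R_n\mathbf E(q_n).$$

Neither $\mathbf G$ nor $\boldsymbol\omega'$ depends on $\mathbf R_2$. As a function of the arbitrary unit vector $\mathbf u$, the form $h_{-2}(\boldsymbol\omega)$ is therefore $v_1^2(\pi(\mathbf G)h_{-2})(\mathbf u)$ plus an affine function. Affine functions are orthogonal to $H$ on the sphere. Integrating against elements of $H$ shows that every coordinate of $v_1^2\pi(\mathbf G)h_{-2}$ lies in $\mathcal L$.

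This expression is linear in each of $\pi(\mathbf R_3),\dots,\pi(\mathbf R_n)$. By Burnside's theorem, the matrices of an irreducible complex representation span all matrices. So $\pi(\mathbf R_j)$ may be replaced by a map sending $h_{m_j}$ to $h_{m_{j-1}}$, where $m_n=-2$ and the other $m_j\in\{-2,\dots,2\}$ are arbitrary. This gives $v_1^2z_n^{-2}\prod_{j=2}^{n-1}z_j^{m_j}\in\mathcal L$, and these functions span (9). ∎

The generalized forces of the Lagrangian (9) are

$$Q_1=a_1\Phi+v_1\sum_jv_j\frac{\partial\Phi}{\partial q_j},\qquad Q_j=-\tfrac12v_1^2\frac{\partial\Phi}{\partial q_j}\quad(j\ge2).\tag{10}$$

In particular, $Q_n=\mathrm i\,v_1^2\Phi$. The corresponding mass matrix has $M_{11}=\Phi$.

### B. Multiplication of Truncated Series

Let $Z=\mathbb C[t]/(t^{k+1})$. The *order* of a nonzero element is the lowest power of $t$ occurring in it. Let $T_x:Z\to Z$ be multiplication by $x$. For a basis $\mathcal B$ of $Z$, define

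$$\rho_{\mathcal B}(x)=\min\{\operatorname{rank}(T_x-D):D\text{ is diagonal in }\mathcal B\}.$$

The next two proofs use the following standard facts on complex varieties [11].

- Projections of constructible sets are constructible, and projection does not increase dimension.
- The dimension of a family is at most that of its base plus the largest fibre dimension.
- At a general point of an irreducible variety, the rank of the differential of a morphism equals the dimension of its image.
- Every tangent vector at $L$ to the manifold of matrices of rank $r$ maps $\ker L$ into $\operatorname{im}L$.

**Lemma 4.** *For every basis $\mathcal B$ and integer $\rho\ge0$, the set $\{x:\rho_{\mathcal B}(x)\le\rho\}$ has dimension at most $2\rho+1$.*

*Proof.* We may assume $\rho<k/2$. For $r\le\rho$, consider an irreducible component of the set of pairs $(x,D)$ with $D$ diagonal and $\operatorname{rank}(T_x-D)=r$. Fix a general point $(x,D)$ of this component. Let $\Xi$ be the space of first components of its tangent vectors $(\xi,E)$. It suffices to prove $\dim\Xi\le2r+1$.

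Let $K$ and $U$ be the kernel and image of $T_x-D$. For each tangent vector, $E$ is diagonal and

$$(T_\xi-E)K\subseteq U.\tag{11}$$

Choose $r$ vectors of $\mathcal B$ that span a complement $F$ of $K$. For each remaining $b\in\mathcal B$, there is a unique $w_b\in K\cap(b+F)$. These vectors form a basis of $K$. Choose $b$ so that $w_b$ has the least order, say $a$. Then $K\subseteq t^aZ$.

Put $Y=U+F+\mathbb Cb$, so that $\dim Y\le2r+1$. Since $Y+t^aZ\supseteq F+K=Z$,

$$\dim(Y\cap t^aZ)=\dim Y-a.$$

As $E$ is diagonal, $Ew_b\in F+\mathbb Cb$. Hence (11) gives $\xi w_b\in Y\cap t^aZ$ for every $\xi\in\Xi$. Multiplication by $w_b$ has a kernel of dimension $a$. Therefore $\dim\Xi\le(\dim Y-a)+a\le2r+1$. ∎

A basis can be adapted to one series, but not to many general series at once. Define the nondecreasing sequence

$$\rho_m=\max\Bigl\{0,\Bigl\lceil\frac k2-\frac{k^2}{2m}\Bigr\rceil\Bigr\},\qquad m\ge1.$$

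**Lemma 5.** *Outside a proper algebraic subset of $Z^{n'}$, every tuple $x=(x_1,\dots,x_{n'})$ has the following properties. Each $x_i-x_i(0)$ has order one. For every basis $\mathcal B$ and every nonempty index set $I$,*

$$\max_{i\in I}\rho_{\mathcal B}(x_i)\ge\rho_{|I|}.\tag{12}$$

Such tuples will be called *generic*.

*Proof.* The function $\rho_{\mathcal B}$ is unchanged when the basis vectors are permuted, rescaled, or all multiplied by the same unit of $Z$. Every basis contains a unit. It is thus enough to consider bases $(1,b_1,\dots,b_k)$ with each $b_l$ given up to scale. They form a variety of dimension $k^2$.

Let $|I|=m$ and $0\le\rho<\rho_m$. By Lemma 4, the tuples $(x_i)_{i\in I}$ for which some basis makes all $\rho_{\mathcal B}(x_i)\le\rho$ form a constructible set of dimension at most

$$k^2+m(2\rho+1)<m(k+1).$$

Its closure is a proper algebraic subset of $Z^m$. There are finitely many sets $I$, and the condition on orders excludes finitely many hyperplanes. ∎

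We will need to know how quickly $\rho_m$ reaches $\delta$. Always $\rho_m\le\delta$, with equality for $m>k^2$. For $k<m\le k^2$ one has $\delta-\rho_m\le\frac12+\frac{k^2}{2m}$, and the terms with $m\le k$ contribute $k\delta\le k(k+1)/2$. Consequently, for $n\ge k$,

$$\sum_{m=1}^n(\delta-\rho_m)\le k^2\Bigl(1+\tfrac12\ln\min\{k,n/k\}\Bigr).\tag{13}$$

### C. Point Sets That Determine a Jet

For $\alpha\in\{0,\dots,d\}^{n'}$, let $|\alpha|=\sum_i\alpha_i$. Let $V_\alpha$ be the space of polynomials of degree at most $\alpha_i$ in the $i$th variable. A finite set $P\subset\mathbb C^{n'}$ *determines $x$ on $V_\alpha$* if every $f\in V_\alpha$ that vanishes on $P$ satisfies $f(x)=0$ in $Z$.

The following induction is a form of the substitution method [12]. The operator used in it is a displacement operator, a notion going back to [13].

**Lemma 6.** *If $x$ is generic and $P$ determines $x$ on $V_\alpha$, then*

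$$|P|\ge1+\sum_{s=1}^{|\alpha|}\rho_{\lceil s/d\rceil}.\tag{14}$$

*For $k=1$, one has $|P|\ge1+|\alpha|$ whenever all $x_i-x_i(0)$ have order one.*

*Proof.* Use induction on $|\alpha|$. For $\alpha=0$, the polynomial $1$ shows that $P$ is nonempty.

Let $\alpha\ne0$. Discard points until the evaluations at the remaining points are linearly independent on $V_\alpha$ and have the same span as before. Then the restriction $V_\alpha\to\mathbb C^P$ is onto, and there is a linear map $\varphi:\mathbb C^P\to Z$ with

$$\varphi(f|_P)=f(x),\qquad f\in V_\alpha.\tag{15}$$

Let $I=\{i:\alpha_i>0\}$ and $m=|I|\ge\lceil|\alpha|/d\rceil$. For $i\in I$, let $\alpha-e_i$ denote $\alpha$ with its $i$th entry lowered by one. Let $W_i\subseteq\mathbb C^P$ be the restriction of $V_{\alpha-e_i}$, and let $\gamma_i$ be its codimension. Some $|P|-\gamma_i$ points of $P$ determine $x$ on $V_{\alpha-e_i}$. By induction, it therefore suffices to find $i\in I$ with $\gamma_i\ge\rho_m$.

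This is trivial if $m\le k$, so let $m>k$. Products of $0,1,\dots,k$ distinct factors $x_i-x_i(0)$ with $i\in I$ have orders $0,1,\dots,k$. Thus $\varphi$ is onto. Choose $k+1$ points $\zeta\in P$ whose indicator functions $1_\zeta$ have images $b_\zeta=\varphi(1_\zeta)$ forming a basis $\mathcal B$ of $Z$.

Let $S_i$ be multiplication by the $i$th coordinate on $\mathbb C^P$. By (15), the operator $T_{x_i}\varphi-\varphi S_i$ vanishes on $W_i$. Its rank is thus at most $\gamma_i$. On the chosen indicator functions,

$$(T_{x_i}\varphi-\varphi S_i)1_\zeta=(T_{x_i}-D_i)b_\zeta,\qquad D_ib_\zeta:=\zeta_ib_\zeta .$$

Hence $\rho_{\mathcal B}(x_i)\le\gamma_i$ for every $i\in I$. The basis is the same for all $i$, so (12) gives an index with $\gamma_i\ge\rho_m$.

If $k=1$, then $\varphi$ is onto for every $m\ge1$. No $T_{x_i}$ is diagonalizable, so $\gamma_i\ge\rho_{\mathcal B}(x_i)\ge1$ at every step. ∎

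### D. Calls to the Ordinary Inverse Dynamics

**Theorem 2.** *Let $n\ge k+2$. For all jets outside a closed set of measure zero, every sampled form satisfies*

$$N\ge4\delta n-k^2\bigl(13+2\ln\min\{k,n/k\}\bigr).$$

*For every jet with nonzero joint velocities, $N\ge4n-k-7$.*

*Both bounds also hold if each joint has its own weights, or if exactness is required only on a nonempty open set of robots. They hold as well for robot-independent formulas $\mathbf M^{(k)}=\sum_\nu c_\nu\mathbf M(\mathbf q_\nu)$.*

*Proof.* For $j=2,\dots,n-1$, let $x_j\in Z$ be the truncation of $e^{\mathrm iq_j(t)}$. The exponential maps $Z$ onto its units. A nonzero polynomial in the $x_j$ therefore pulls back to a nonzero entire function of the jet, whose real zeros form a closed null set. Outside such a set, $x$ is generic and $\dot q_1(0)\ne0$.

Split the degree vector as $(4,\dots,4)=\alpha+\beta$, with $|\beta|=k$ and $|\alpha|=4n-8-k$. Let $P$ consist of the points $(z_2,\dots,z_{n-1})$ of the $N$ samples. We claim that $P$ determines $x$ on $V_\alpha$.

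Otherwise, some $f_0\in V_\alpha$ vanishes on $P$ while $f_0(x)$ has order $a\le k$. Multiply $f_0$ by $k-a$ factors $z_j-x_j(0)$, using index $j$ at most $\beta_j$ times. The product $f$ has degree at most four in each variable and vanishes on $P$, and $f(x)$ has order exactly $k$.

By Lemma 3, the sampled form applies to the Lagrangian (9) built from this $f$. By (10), $Q_n=\mathrm iv_1^2\Phi$ vanishes at every sample. Along the motion it has a zero of order exactly $k$, so $Q_n^{(k)}\ne0$. This contradicts the last component of (2) and proves the claim. For the mass matrix, use $M_{11}=\Phi$ in place of $Q_n$.

Lemma 6 with $d=4$ and (13) now give

$$N\ge\delta(4n-8-k)-4k^2-2k^2\ln\min\{k,n/k\}.$$

Since $\delta(k+8)\le9k^2$, the first bound follows.

The proof of the claim used only that the joint velocities are nonzero. A set that determines $x$ also determines its truncation modulo $t^2$. The last statement of Lemma 6 thus gives $N\ge1+|\alpha|=4n-k-7$. ∎

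### E. Calls That Return Derivatives

Now let each call return $\mathrm{ID}$ together with all its partial derivatives of order at most $r$ with respect to the state. This covers the routines in [5], [6]. By the chain rule it also covers a routine for $\mathbf Q,\dots,\mathbf Q^{(r)}$, such as [2] for $r=2$. Consider exact formulas for $\mathbf Q^{(k)}$ that are linear in the returned numbers, with states and coefficients independent of the robot.

**Theorem 3.** *Put $\ell=r+1$ if the formula for each joint uses only that joint's torque and its derivatives, and $\ell=r+2$ otherwise. For fixed $k\ge\ell$ and almost every jet, the number of calls is at least*

$$\frac{4n}{\ell}\Bigl\lceil\frac{\lfloor k/\ell\rfloor}{2}\Bigr\rceil-O_k(1).\tag{16}$$

*Proof.* We may assume $n\ge k+2$. Put $k'=\lfloor k/\ell\rfloor$. For almost every jet, $\dot q_1(0)\ne0$ and $x$ is generic modulo $t^{k'+1}$. Split the vector $\alpha$ of the preceding proof as $\alpha^1+\dots+\alpha^\ell$, with every $|\alpha^l|\ge\lfloor|\alpha|/\ell\rfloor$.

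Apply Lemma 6 and (13) at order $k'$. If $N$ is smaller than (16), with a suitable constant, then each $V_{\alpha^l}$ contains a polynomial that vanishes on $P$ and has order at most $k'$ along the motion. The product of these polynomials has order at most $k$. Use $\beta$ as before to make the order exactly $k$.

The resulting $\Phi$ and all its partial derivatives of order less than $\ell$ vanish at every sample. By (10), every number used in the formula for joint $n$ is zero, whereas $Q_n^{(k)}\ne0$. ∎

## IV. RESULTS AND DISCUSSION

### A. Example: First and Second Order Inverse Dynamics

For $k=1$ and any jet, take $\sigma(\tau)=\tau$. Then

$$\tilde q_i=q_i+2\arctan\frac{\dot q_i\tau}2,\qquad \tilde{\mathbf v}=\dot{\mathbf q}+\tau\ddot{\mathbf q},\qquad \tilde{\mathbf a}=\ddot{\mathbf q}+\tau\mathbf q^{(3)},$$

and $\Delta=\prod_i(1+\dot q_i^2\tau^2/4)^2$ is even. Apply the classical central difference formula to the polynomial (7), with $m=2n+1$:

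$$\dot{\mathbf Q}=\sum_{\nu=1}^{m}\frac{(-1)^{\nu+1}(m!)^2\,\Delta(\nu h)}{\nu h\,(m-\nu)!\,(m+\nu)!}\Bigl(\mathrm{ID}(\tilde{\mathbf s}(\nu h))-\mathrm{ID}(\tilde{\mathbf s}(-\nu h))\Bigr).$$

This is exact for every step $h>0$ and uses $4n+2$ calls. If no joint is at rest, no sampled form uses fewer than $4n-8$.

For $k=2$ and nonzero joint velocities, (5) holds with $\sigma(\tau)=\tau$ and

$$p_i=\frac{\dot q_i}2\tau,\qquad r_i=1-\frac{\ddot q_i}{2\dot q_i}\tau.$$

The least number of calls then lies between $4n-9$ and $4n+5$. For seven joints, it is between 19 and 33.

### B. Discussion on Computational Performance

A Newton–Euler call costs $\Theta(n)$ operations. By (3), the calls of an optimal sampled form cost $\Theta(n^2k)$ operations for almost every jet when $k=o(n)$. Dedicated recursions are linear in $n$ at fixed order [3]. Dispensing with derivative code in this way therefore costs a factor proportional to $n$. By Theorem 3, a hand-derived second-order routine does not remove this factor: a linear, robot-independent formula for the fourth derivative still needs $\Omega(n)$ calls to it.

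Theorem 2 also explains why short difference formulas amplify errors. Fix a jet and a number of calls below the bound, and consider a sequence of formulas with bounded states whose error tends to zero for every robot. Then $\sum_\nu|c_\nu|\to\infty$, because otherwise a subsequence would converge to an exact formula.

The results concern exact arithmetic, and the conditioning of the weights (8) is not analysed here. The lower bounds do not cover nonlinear processing, such as identifying the model from the samples. For $k\ge3$, the two sides of (3) are close only for long chains.

### C. A Consequence for Tensor Rank

For general $x\in Z^n$, let $\mathcal T\in(\mathbb C^2)^{\otimes n}$ be the coefficient of $t^k$ in $\bigotimes_i(1,x_i(t))$. Difference quotients show that its border rank is at most $k+1$. Its rank is $n$ for $k=1$, and $n-1$ for $k=2$ and $n\ge4$ [10]. The arguments above give, for every fixed $k$,

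$$\operatorname{rank}\mathcal T=\lceil k/2\rceil\,n+O_k(1).$$

For the upper bound, replace each $x_i$ by its Padé approximant of degree $\delta$, clear denominators, and interpolate at $\delta n+1$ nodes.

For the lower bound, take any decomposition of $\mathcal T$. A change of bases close to the identity makes the first coordinates of all its factors nonzero. This keeps $x$ generic and introduces only a unit factor in $Z$. The decomposition is then a sampling formula on $V_{(1,\dots,1)}$, and the proof of Theorem 2 applies with $d=1$.

## V. CONCLUSION

The time derivatives of the inverse dynamics of a serial revolute chain have an exact sampled form, in addition to the recursive and closed forms of [1]. For fixed order $k$ and almost every jet, the shortest linear, robot-independent formula uses $4\lceil k/2\rceil n+O_k(1)$ calls. It remains open to determine the optimal number when $k$ is comparable to or larger than $n$, and for special motions such as those with constant joint velocities. The choice of nodes that minimizes rounding errors is a further question.
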